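# Optimal Nonmyopic Informative Path Planning from a Single-Step Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot or sensor network that monitors a changing environment must divide a limited travel budget among many timesteps. Meliou, Krause, Guestrin, and Hellerstein showed that any $\alpha$-approximate planner for one timestep can be used to collect a $\frac12(1-e^{-1/\alpha})$ fraction of the optimal information over the whole horizon. We remove the factor $\frac12$. For every $\delta>0$, our deterministic algorithm collects a $(1-\delta)(1-e^{-1/\alpha})$ fraction without exceeding the budget. For fixed $\delta$, its number of planner calls is nearly linear in the horizon and logarithmic in the budget. We also prove that the constant $1-e^{-1/\alpha}$ is optimal. This holds for every $\alpha$ among algorithms that combine the planner's tours, and for an unbounded sequence of values of $\alpha$ among all algorithms that make polynomially many value queries. As a consequence, we determine the approximability of submodular orienteering on trees of each fixed depth, and close a factor-two gap for generalized budgeted submodular maximization.

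## Introduction

Measurements of a physical phenomenon stay useful after they are taken. A temperature read now says something about the temperature an hour later, so a long tour at one time can replace several tours at other times. When fuel or battery power is scarce, a planner must therefore decide both where to go and *how much to spend at each timestep*.

Meliou *et al.* (2007) reduced this task to its single-step version, the *submodular orienteering problem* (SOP). Given an $\alpha$-approximate SOP solver, their Theorem 2 guarantees a $\frac12(1-e^{-1/\alpha})$ fraction of the best reward attainable with budget $B$ over $T$ timesteps. It uses $O(B^2T)$ solver calls. Single-step solvers have since improved greatly: Belgi & Nutov (2026) achieve $\alpha=O(\log n)$ in deterministic polynomial time on directed graphs with $n$ nodes. To our knowledge, the best possible ratio for the reduction itself has remained unknown. The same factor $\frac12$ appears in the work of Cellinese *et al.* (2018), where it is exactly the gap between their algorithm and the known hardness bound.

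For an ordinary knapsack, this factor is avoided by enumerating a few items of the optimal solution (Sviridenko 2004). That method is unavailable for tours. There are exponentially many of them, and an approximate solver may never return one that belongs to the optimum. We take a different route, with the following results:

- A deterministic algorithm with ratio $(1-\delta)(1-e^{-1/\alpha})$, which calls the solver only on single-timestep graphs.
- Matching lower bounds. They also show that meeting accuracy constraints up to a fraction $\epsilon$ costs a factor of essentially $\alpha\ln(1/\epsilon)$.
- The optimal ratio for SOP on trees of every fixed depth. At depth two, this raises the ratio of Cellinese *et al.* from $0.234$ to $0.468$.

## The Planning Problem

Each timestep $t\in\{1,\dots,T\}$ has a directed graph $G_t$ with nonnegative integer lengths and a base station. The node sets of these graphs are disjoint. A *tour* is a closed walk through the base station of one graph. A *plan* $P$ is a list of tours, and its cost $C(P)$ is the sum of their lengths. Tours of the same timestep can be concatenated, so every plan can be executed as one tour per timestep. As an argument of a set function, a plan stands for the nodes it visits.

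A *reward* is a monotone submodular function $g$ on sets of nodes with $g(\emptyset)=0$. Its residual given $A$ is the reward $g_A(S)=g(A\cup S)-g(A)$. Informativeness is measured by a reward $f$, which we can evaluate exactly. Base stations are visited for free, so we condition on them in advance.

The *budgeted problem* is to find a plan attaining
$$OPT=\max\{f(P):C(P)\le B\}.$$
The *nonmyopic spatiotemporal informative path planning problem* (NSTIP) has a reward $f_t$ and a threshold $k_t$ for each timestep, where $f_t$ depends on the observations up to time $t$. It asks for a cheapest plan with $f_t(P)\ge k_t$ for all $t$. We assume that such a plan exists and write $C^*$ for its cost.

The black box $SOP(g,t,b)$ is a deterministic procedure that accepts any reward $g$. It returns a tour of $G_t$ of cost at most $b$, whose reward is at least $1/\alpha$ times that of the best such tour. We write $\beta=1/\alpha$.

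For the budgeted algorithm we may assume that every nonempty tour has a positive integer cost. To arrange this, charge $(T+1)c+1$ for a tour of length $c$, and use the budget $(T+1)B+T$. An optimal plan with at most $T$ tours stays feasible, and no infeasible plan becomes feasible. A call with charged budget $b\ge1$ becomes a call with length budget $\lfloor (b-1)/(T+1)\rfloor$. A call with $b<1$ returns the empty tour.

## Nonmyopic Planning Algorithm

Fix $\delta\in(0,1]$ and set
$$q=\lceil 14/\delta\rceil,\qquad \gamma=1/q,\qquad m=3q^2,\qquad N=\lceil m\ln q\rceil .$$
Our algorithm keeps $m$ *slots*, each holding a plan. In the analysis, most slots compete with one expensive tour of the optimum. Another $q$ slots jointly compete with all of its cheap tours. The algorithm never learns these roles or the budgets that go with them.

### Filling One Slot

Algorithm 1 serves both kinds of slot. It compares the best single tour it can find with a bundle of tours chosen by reward per unit cost. The bundle uses the budget levels
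$$L=\{b(1+\gamma)^{-i}:0\le i\le I\},$$
where $I$ is the least integer with $(1+\gamma)^I\ge 2qT$.

**Algorithm 1** $Fill(g,b)$

```
if b = 0 then return the empty plan
X0 = the best of the tours SOP(g,t,b), t = 1..T;   μ = g(X0)
Q = empty plan;   s = 0
for ℓ' in L, in increasing order, do          % one pass
  θ = μ/ℓ'
  for t = 1..T and ℓ in L do
    while s + ℓ ≤ b and X = SOP(g_Q,t,ℓ) has g_Q(X) ≥ θℓ do
      append X to Q;   s = s + ℓ
return the better of X0 and Q under g
```

### Guessing Rewards Instead of Budgets

Enumerating the slot budgets would take about $B^m$ trials. Rounding them is unsafe, since a slightly smaller budget may exclude a valuable tour. We therefore guess the reward $v$ that a slot should earn, and search for a budget that earns it.

The procedure $Cheapest(g,v)$ returns the empty plan if $v=0$. Otherwise, call an integer $b$ *successful* if $g(Fill(g,b))\ge v$. The value $0$ is unsuccessful. If $B$ is also unsuccessful, the procedure fails. If not, it bisects $[0,B]$, keeping an unsuccessful lower end and a successful upper end. When the ends are consecutive, it returns the plan for the upper end. We do not need success to be monotone in $b$.

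### Nonmyopic Exchange Algorithm

Filling each slot once is not enough, because an early slot may collect information that a later slot would have collected anyway. We let slots revise their contents while gradually taking more account of one another.

Let $A=(A_1,\dots,A_m)$ be the current plans, and let $p\in[0,1]$. Activate each slot independently with probability $p$. Let $R$ be the union of the active plans, and let $R_{-j}$ be this union with slot $j$ left out. Define
$$\Phi(p,A)=\mathbb E f(R),\qquad g_j(S)=\mathbb E f_{R_{-j}}(S).$$
Each $g_j$ is a reward, and can be computed exactly from $2^m$ values of $f$. Algorithm 2 raises $p$ through the values $p_i=(1-1/m)^{N-i}$, and replaces one slot at each value.

**Algorithm 2** $NonmyopicExchange(f,B)$

```
P = Fill(f,B);   U = f(P)
for every sequence (j_1,v_1),...,(j_N,v_N) with
    j_i in {1,...,m} and v_i in {0, U/(qm), 2U/(qm), ..., U} do
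  A_1 = ... = A_m = empty plan
  for i = 1..N do
    j = j_i;   form g_j from A and p = p_i
    A_j = Cheapest(g_j, v_i);   on failure, go to the next sequence
  P' = the list of all tours in A_1,...,A_m
  if C(P') ≤ B and f(P') > f(P) then P = P'
return P
```

**Theorem 1** *Algorithm 2 returns a plan $P$ with $C(P)\le B$ and*
$$f(P)\ \ge\ (1-\delta)\left(1-e^{-1/\alpha}\right)OPT .$$
*It makes $2^{O(\delta^{-2}\log^2(2/\delta))}\,T\log^2(2T)\log(T(B+2))$ black box calls, each on a single graph $G_t$.*

The algorithm does not need to know $\alpha$. For fixed $\delta$, it runs in polynomial time whenever the black box does, even with $B$ written in binary.

### Satisfying Accuracy Constraints

Following Meliou *et al.*, we encode NSTIP by $f=\sum_t\min(f_t,k_t)$ and $k=\sum_t k_t$, and repeatedly maximize the residual reward.

**Theorem 2** *For $\epsilon\in(0,1)$, let $\lambda=\lceil(1+\delta)\alpha\ln(1/\epsilon)\rceil$. With $O(\lambda\log(C^*+2))$ runs of Algorithm 2, one can find a plan with $f(P)\ge(1-\epsilon)k$ and $C(P)\le\lambda C^*$.*

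The bound obtained by combining the two theorems of Meliou *et al.* is at least $4\alpha\ln(1/\epsilon)\,C^*$. A standard greedy cover argument also attains our leading term, so the main new fact for NSTIP is the matching lower bound below. To obtain $f_t(P)\ge(1-\epsilon)k_t$ at every timestep, scale all nonzero thresholds to one and replace $\epsilon$ by $\epsilon/T$.

## Limits of Planning with a Black Box

A lower bound is most convincing on graphs where the single-step solver is efficient and the multistep algorithm is unrestricted. Trees provide such a setting. Let $\mathcal S_h$ be the class of undirected trees in which the base station has one child, and all descendants of that child lie within $h$ edges of it. Define
$$\beta_0=1,\qquad \beta_{h+1}=1-e^{-\beta_h}.$$
This sequence begins $1,\ 0.632\ldots,\ 0.468\ldots,\ 0.374\ldots$ and tends to zero.

**Theorem 3** *Fix $h\ge0$ and $\delta>0$. In deterministic polynomial time, one can achieve ratio $\beta_h-\delta$ for SOP on $\mathcal S_h$, and ratio $\beta_{h+1}-\delta$ for the budgeted problem with all $G_t\in\mathcal S_h$.*

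**Theorem 4** *Fix $\delta\in(0,1)$ and one of the following settings.*

*(a) All $G_t$ lie in $\mathcal S_h$ for a fixed $h$, $\beta=\beta_h$, and the algorithm is arbitrary.*

*(b) $\alpha\ge1$ is fixed, $\beta=1/\alpha$, and the algorithm must output a list of tours returned by an $\alpha$-approximate black box supplied with the instance.*

*For infinitely many $T$, there are graphs of size polynomial in $T$, a budget $B$, and a random reward $f$ for which $OPT\ge1-\delta$ always holds, with the following property. Every randomized algorithm that evaluates $f$ at most $2^{o(T)}$ times returns, with probability $1-o(1)$, a plan satisfying*
$$f(P)\le 1-\exp\left(-(1+\delta)\,\beta\,C(P)/B\right).$$
*Evaluations made during black box calls are included in the count.*

Taking $C(P)\le B$ and letting $\delta$ tend to zero shows that the constant in Theorem 1 is optimal.

For NSTIP, take $f_T=f$ and $k_T=1-\delta$, and set the other thresholds to zero. Then $C^*\le B$, while reaching $(1-\epsilon)k$ requires the algorithm to spend at least $\frac{B}{(1+\delta)\beta}\ln\frac1{\epsilon+\delta}$. Thus Theorem 2 is optimal apart from $\delta$ and the rounding of $\lambda$.

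Merging the base stations identifies the budgeted problem on $\mathcal S_h$ with SOP on rooted trees of depth at most $h+1$. Hence *the best ratio for closed-tour SOP on trees of fixed depth $d$, with polynomially many value queries, is $\beta_d$*, up to an arbitrarily small loss.

Depth two contains the problem of Cellinese *et al.* There, one pays to open bins and to assign elements to open bins, and maximizes a reward of the assigned elements within a budget. Make each bin a timestep in $\mathcal S_1$. The first edge carries the opening cost, and the leaves are copies of the elements, with edges carrying the assignment costs. Theorem 3 gives ratio $1-e^{-(1-1/e)}-\delta$, essentially twice their guarantee. This matches the NP-hardness bound they cite from Rubinstein, Seeman, & Singer (2015).

## Related Work

Chekuri & Pál (2005) gave a logarithmic approximation for SOP in quasi-polynomial time. Rohwedder (2026) obtained a subpolynomial factor in polynomial time, and Belgi & Nutov (2026) reduced it to $O(\log n)$. Any of these can serve as our black box. We improve the passage from one timestep to many, and leave the order of the single-step factor unchanged.

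Approximate oracles are well understood when the division of the budget is given. Goundan & Schulz (2007) obtain $1-e^{-1/\alpha}$ under a cardinality constraint. The same expression arises for separable assignment (Fleischer *et al.* 2006; Calinescu *et al.* 2011). Singh *et al.* (2009) obtain $1/(1+\alpha)$ for robots with individual budgets. For a shared budget, Cellinese *et al.* (2018) and Münch & Raach (2025) analyze greedy algorithms that fall back on a single item. Even with exact oracles, the better of greedy and the best singleton has ratio only about $0.429$ (Baliga, Xie, & Byju 2026).

Our algorithm builds on several known ideas. Exchanging one element while raising an activation probability comes from the Poisson process of Ganz Rozenman *et al.* (2026) for matroids, of which we use a deterministic discrete form. Guessing a reward and buying it cheaply appears in Chekuri & Pál (2005), Badanidiyuru & Vondrák (2014), and Ene & Nguyen (2019). The last paper is the closest in technique. It also keeps a constant number of fractional coordinates, but works with an explicit list of items. Decreasing thresholds are from Badanidiyuru & Vondrák, and deleting a group of low value to free capacity is a standard shifting argument (see Fairstein *et al.* 2020). What we add is a reduction to constantly many slots that an approximate tour oracle can serve, with no knowledge of their budgets and no budget violation.

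Our lower bound hides a good solution among symmetric alternatives, as in Nemhauser & Wolsey (1978) and Vondrák (2013). The case $h=0$ is the classical $1-1/e$ bound. The constant for $h=1$ is the one in the hardness result of Rubinstein, Seeman, & Singer. Halperin & Krauthgamer (2003) used recursive hard instances on trees, and Calinescu & Zelikovsky (2005) gave submodular covering algorithms on trees whose loss grows with the depth. We obtain the exact constant for the budgeted problem at every depth.

## Conclusions

A single-step planner with factor $\alpha$ yields a nonmyopic planner with ratio arbitrarily close to $1-e^{-1/\alpha}$, and this constant cannot be improved in general. The result is theoretical: the dependence on $\delta$ is too large for direct use, and we report no experiments. It remains open whether the same ratio can be achieved with a number of calls polynomial in $1/\delta$.

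## References

Badanidiyuru, A., and Vondrák, J. 2014. Fast algorithms for maximizing submodular functions. In *SODA*.

Baliga, K.; Xie, A.; and Byju, A. 2026. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575.

Belgi, A., and Nutov, Z. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6).

Calinescu, G., and Zelikovsky, A. 2005. The polymatroid Steiner problems. *J. Comb. Optim.* 9(3).

Cellinese, F.; D'Angelo, G.; Monaco, G.; and Velaj, Y. 2018. Generalized budgeted submodular set function maximization. In *MFCS*.

Chekuri, C., and Pál, M. 2005. A recursive greedy algorithm for walks in directed graphs. In *FOCS*.

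Ene, A., and Nguyen, H. L. 2019. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In *ICALP*.

Fairstein, Y.; Kulik, A.; Naor, J.; Raz, D.; and Shachnai, H. 2020. An almost optimal approximation algorithm for monotone submodular multiple knapsack. arXiv:2004.12224.

Fleischer, L.; Goemans, M.; Mirrokni, V.; and Sviridenko, M. 2006. Tight approximation algorithms for maximum general assignment problems. In *SODA*.

Ganz Rozenman, A.; Kulik, A.; Schwartz, R.; and Singh, M. 2026. A Poisson process for submodular maximization. arXiv:2605.03071.

Goundan, P., and Schulz, A. 2007. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*.

Halperin, E., and Krauthgamer, R. 2003. Polylogarithmic inapproximability. In *STOC*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.

Meliou, A.; Krause, A.; Guestrin, C.; and Hellerstein, J. M. 2007. Nonmyopic informative path planning in spatio-temporal models. In *AAAI*.

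Münch, S., and Raach, S. 2025. Greedy algorithms with imprecise oracles for submodular knapsack problems. *Optimization Online*.

Nemhauser, G., and Wolsey, L. 1978. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3(3).

Rohwedder, L. 2026. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212.

Rubinstein, A.; Seeman, L.; and Singer, Y. 2015. Approximability of adaptive seeding under knapsack constraints. In *EC*.

Singh, A.; Krause, A.; Guestrin, C.; and Kaiser, W. 2009. Efficient informative sensing using multiple robots. *JAIR* 34.

Sviridenko, M. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32(1).

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42(1).

## Proofs

**Proof** [of Theorem 1]. We first analyze one slot, then assign budgets to all slots, and finally exhibit a good sequence of exchanges.

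**Lemma 1** *$Fill(g,b)$ makes $O(q^2T\log^2(qT))$ calls and returns a plan of cost at most $b$. Its reward $W$ satisfies:*

*(i) $W\ge\beta g(Y)$ for every tour $Y$ of cost at most $b$.*

*(ii) $W\ge\beta g(Y)/(q+7)$ for every plan $Y$ of at most $T$ tours, each of cost at most $\kappa$, such that $C(Y)/q+2\kappa\le b$.*

**Proof.** The case $b=0$ is trivial, so let $b>0$. The cost bound follows from $C(Q)\le s\le b$.

Let $\ell_{\min}$ be the smallest level, so that $b/(4qT)\le\ell_{\min}\le b/(2qT)$. At most $4qT$ calls lead to an addition. There are at most $T+T|L|^2$ other calls, and $|L|=O(q\log(qT))$. Part (i) holds because $\mu\ge\beta g(Y)$.

For (ii), assume that $Y$ is nonempty, and let $Y_i$ range over its tours. Let $\ell_i$ be the smallest level that is at least $C(Y_i)$. Then $\ell_i\le(1+\gamma)C(Y_i)+\ell_{\min}$. Put $b'=b-\kappa$. The hypothesis gives
$$\kappa\le b',\qquad C(Y)\le qb',\qquad T\ell_{\min}\le\gamma b/2\le\gamma b'.$$
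Consequently,
$$\Lambda:=\sum_i\ell_i\le(q+2)b',\qquad \ell_i\le\kappa+2\gamma b'.$$
So every level $\ell_i$ passes the test $s+\ell_i\le b$ as long as $s\le s^*:=(1-2\gamma)b'$.

Let $Q$ now denote the final bundle, and put $a=\sum_i g_Q(Y_i)$. Suppose a pass with threshold $\theta$ ends with $s\le s^*$. In that pass, the loop for level $\ell_i$ and the timestep of $Y_i$ stopped because the returned tour had residual reward below $\theta\ell_i$. The tour $Y_i$ was feasible for that call, and its residual reward can only have decreased since. Hence $\beta g_Q(Y_i)\le\theta\ell_i$ for every $i$, and
$$\beta a\le\theta\Lambda. \tag{1}$$

If the last pass ends with $s\le s^*$, then (1) with $\theta=\mu/b$ gives $\beta a\le(q+2)\mu$.

Otherwise, consider the additions that start with $s\le s^*$. Their levels sum to more than $s^*$. Each is made at a threshold $\theta$ with $\beta a\le(1+\gamma)\theta\Lambda$. In the first pass, this follows from $\beta g(Y_i)\le\mu=\theta\ell_{\min}\le\theta\ell_i$. In a later pass, it is (1) for the preceding pass. Therefore
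$$g(Q)\ge\frac{s^*\beta a}{(1+\gamma)\Lambda}\ge\frac{q-2}{(q+1)(q+2)}\,\beta a\ge\frac{\beta a}{q+6},$$
where the last step uses $q\ge14$.

In both cases $\beta a\le(q+6)W$. Monotonicity and submodularity give $g(Y)\le g(Q)+a$. Hence $\beta g(Y)\le(q+7)W$. ∎

**Lemma 2** *There are nonnegative integers $b_1,\dots,b_m$ with sum at most $B$, weights $w_j\ge0$, plans $Z_j$, and a plan $O'$ with $f(O')\ge(1-\gamma)OPT$, such that every reward $g$ satisfies*
$$g(Fill(g,b))\ge\beta w_j\,g(Z_j)\quad\text{for all $j$ and all integers } b\ge b_j, \tag{2}$$
$$\sum_j w_j\,g(Z_j)\ge\frac{q}{q+7}\,g(O'). \tag{3}$$

**Proof.** Take an optimal plan $O$ with at most $T$ tours, sorted by nonincreasing cost. If it has fewer than $3q^2$ tours, pad it with empty ones. Let $\kappa$ be the cost of tour number $3q^2$, and let $Y$ consist of the tours after it.

Divide the first $3q^2$ tours into $q$ groups $\Gamma_1,\dots,\Gamma_q$ of $3q$ tours each. By submodularity, deleting $\Gamma_i$ from $O$ loses at most $f_{\Gamma_1\cup\dots\cup\Gamma_{i-1}}(\Gamma_i)$. These quantities sum to at most $OPT$. Thus some group can be deleted at a loss of at most $\gamma\,OPT$. Call the remaining plan $O'$. The deletion frees at least $3q\kappa$ of the budget.

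Assign the slots as follows.

- Each of the $3q^2-3q$ surviving tours in the groups gets one slot. Here $Z_j$ is that tour, $b_j=C(Z_j)$, and $w_j=1$.
- Another $q$ slots have $Z_j=Y$, $b_j=\lceil C(Y)/q\rceil+2\kappa$, and $w_j=1/(q+7)$.
- The remaining slots have empty $Z_j$ and $b_j=w_j=0$.

If $Y$ is nonempty, then $\kappa\ge1$. So in all cases the budgets of the second kind sum to at most $C(Y)+3q\kappa$, and $\sum_j b_j\le B$. Lemma 1 gives (2), and subadditivity of $g$ gives (3). ∎

We return to Algorithm 2. Its output is always feasible. If $U\ge\beta\,OPT$, the initial plan suffices, because $\beta\ge1-e^{-\beta}$. So assume $U<\beta\,OPT$. By (2),
$$\beta w_j f(Z_j)\le U\quad\text{for all } j. \tag{4}$$
Together with (3), this shows that $U>0$.

We use three properties of $\Phi$.

1. Replacing $A_j$ by a plan $Q$ changes $\Phi(p,A)$ by $p\,(g_j(Q)-g_j(A_j))$. Indeed, $\Phi(p,A)=\mathbb Ef(R_{-j})+p\,g_j(A_j)$, and neither $R_{-j}$ nor $g_j$ depends on $A_j$.
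2. Differentiating in each slot's activation probability gives $\partial\Phi/\partial p=\sum_jg_j(A_j)$. Each term is nonincreasing in $p$ by submodularity. Hence $\Phi$ is concave in $p$, and $\Phi(0,A)=0$.
3. The reward $\bar g(S)=\mathbb Ef_R(S)$ satisfies $f(S)\ge g_j(S)\ge\bar g(S)\ge f(S)-\Phi(p,A)$. The first two inequalities follow from submodularity, and the last from monotonicity.

Put $\beta'=\beta q/(q+7)$ and $D=(1-3\gamma)OPT$. Write $\Phi_i$ for $\Phi(p_i,A)$ after step $i$, so $\Phi_0=0$. Let $\Delta_i=p_i-p_{i-1}=p_i/m$. We construct a sequence of guesses that keeps $C(A_j)\le b_j$ for all $j$, and satisfies
$$\Phi_i\ge\Phi_{i-1}+\beta'\Delta_i\,(D-\Phi_{i-1}). \tag{5}$$

Suppose the first $i-1$ guesses have been chosen, and let $A$ be the resulting state. Define $g_j$ and $\bar g$ at $p=p_i$, and put $\Psi=\Phi(p_i,A)$. The slots together form a feasible plan, so $\Psi\le OPT$. Concavity gives
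$$\Delta_i\sum_jg_j(A_j)\ \le\ \Psi-\Phi_{i-1}\ \le\ \frac{\Psi}{m}\ \le\ \frac{OPT}{m}. \tag{6}$$

For each $j$, round $\beta w_jg_j(Z_j)$ down to a multiple $v^{(j)}$ of $U/(qm)$. By property 3 and (4), this is one of the values the algorithm tries. By (2), every budget $b\ge b_j$ is successful for it. Hence $Cheapest(g_j,v^{(j)})$ does not fail. If it bisects, its lower end stays below $b_j$, so its final upper end is at most $b_j$. It therefore returns a plan $Q_j$ with
$$C(Q_j)\le b_j,\qquad g_j(Q_j)\ge v^{(j)}.$$

The roundings lose at most $\gamma U$ in total. Property 3, (3) and (6) now yield
$$\begin{aligned}
\sum_jg_j(Q_j)&\ge\beta\sum_jw_j\,\bar g(Z_j)-\gamma U\\
&\ge\beta'\,\big(f(O')-\Psi\big)-\gamma U\\
&\ge\beta'\big((1-\gamma-1/m)\,OPT-\Phi_{i-1}\big)-\gamma U\\
&\ge\beta'(D-\Phi_{i-1}).
\end{aligned}$$
The last line uses $1/m\le\gamma/2$ and $U<\beta\,OPT\le\frac32\beta'\,OPT$.

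Consider the $m$ possible exchanges $A_j\leftarrow Q_j$. By property 1 and (6), the average of their resulting potentials is
$$\Psi+\Delta_i\sum_j\big(g_j(Q_j)-g_j(A_j)\big)\ \ge\ \Phi_{i-1}+\Delta_i\sum_jg_j(Q_j).$$
Choose a slot $j$ that attains at least this average, and take $(j,v^{(j)})$ as guess $i$. This proves (5) and preserves the cost bounds.

Inequality (5) says that $D-\Phi_i\le(1-\beta'\Delta_i)(D-\Phi_{i-1})$, and every factor $1-\beta'\Delta_i$ is positive. Hence
$$D-\Phi_N\le D\prod_i(1-\beta'\Delta_i)\le De^{-\beta'(1-p_0)}.$$
Since $p_0\le e^{-N/m}\le\gamma$, we have $\beta'(1-p_0)\ge(1-8\gamma)\beta$. Since $p_N=1$, the final plan of this sequence has reward $\Phi_N$. That plan is feasible, and concavity of $1-e^{-x}$ gives
$$\Phi_N\ge(1-3\gamma)(1-8\gamma)(1-e^{-\beta})\,OPT\ge(1-\delta)(1-e^{-\beta})\,OPT .$$

There are $(m(qm+1))^N=2^{O(q^2\log^2q)}$ sequences. Each makes $O(N\log(T(B+2)))$ calls to $Fill$, where $B$ is the budget before rescaling. Lemma 1 completes the count. ∎

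**Proof** [of Theorem 2]. For a trial budget $B$, run Algorithm 2 with accuracy $\delta/4$ a total of $\lambda$ times. Each run maximizes the residual of $f$ given all earlier outputs.

If $B\ge C^*$, the optimal NSTIP plan is feasible in every run and covers the entire remaining deficit. Each run then multiplies the deficit by at most
$$1-(1-\delta/4)(1-e^{-\beta})=e^{-\beta}\Big(1+\tfrac\delta4(e^\beta-1)\Big)\le e^{-\beta(1-\delta/2)}\le e^{-\beta/(1+\delta)}.$$
Here we used $e^\beta-1\le2\beta$ and $\delta\le1$. So every trial with $B\ge C^*$ succeeds in reducing the deficit to at most $\epsilon k$.

Try $B=0$. If it fails, doubling and bisection find a successful integer $B$ for which $B-1$ fails. In either case $B\le C^*$, and the plan costs at most $\lambda C^*$. ∎

**Proof** [of Theorem 3]. SOP on $\mathcal S_0$ concerns one edge and can be solved exactly. Suppose SOP on $\mathcal S_h$ admits ratios arbitrarily close to $\beta_h$ in polynomial time. By Theorem 1, the budgeted problem on $\mathcal S_h$ admits ratios arbitrarily close to $\beta_{h+1}$ in polynomial time.

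Now take an SOP instance on $\mathcal S_{h+1}$. If the round trip along the first edge exceeds the budget, the trivial tour is optimal. Otherwise, pay for that round trip and condition the reward on the child. Treat each branch at the child as a timestep, with a copy of the child as its base station. This is a budgeted problem on $\mathcal S_h$. Adding back the child's reward preserves the ratio, which completes the induction. ∎

**Proof** [of Theorem 4]. Put $\eta=\delta/(h+2)$, taking $h=0$ in setting (b). For a large integer $r$, let
$$T=\lceil 2r(1+\ln(1/\eta))/\eta\rceil .$$
Define $u(x)=e^{-x}$ on $[0,\eta]$ and $u(x)=e^{-\eta}(1+\eta-x)$ on $[\eta,1]$. This function is positive, decreasing and convex, and it satisfies $u(x)\le1+\eta-x$.

Let $z$ be a fixed reward and $y$ a random reward on the same ground set, both with values in $[0,1]$. Take $T$ disjoint copies of the ground set, and write $S_i$ for the part of a set $S$ in copy $i$. Choose a uniformly random set $K$ of $r$ copies, and independent samples $y_i$ of $y$ for $i\in K$. Define
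$$z^+(S)=\min\Big\{1-\eta,\ 1-\exp\Big(-\frac1r\sum_{i=1}^Tz(S_i)\Big)\Big\},$$
$$y^+(S)=\min\Big\{1-\eta,\ 1-u\Big(\frac1r\sum_{i\in K}y_i(S_i)\Big)\exp\Big(-\frac1r\sum_{i\notin K}z(S_i)\Big)\Big\}.$$

**Lemma 3** *Both $z^+$ and $y^+$ are rewards with values in $[0,1]$. Moreover:*

*(i) If $y_i(S_i)\ge1-\xi$ for all $i\in K$, then $y^+(S)\ge1-\xi-\eta$.*

*(ii) If $\Pr[y(S)\ne z(S)]\le\pi$ for every fixed $S$, then $\Pr[y^+(S)\ne z^+(S)]\le r\pi+e^{-r\eta^2/2}$ for every fixed $S$.*

**Proof.** A decreasing convex function of a reward is nonincreasing and supermodular. This applies to the exponential in $z^+$ and to both factors in $y^+$.

The two factors in $y^+$ depend on disjoint sets of elements. Adding an element lowers their product by the drop in one factor times the value of the other. Both quantities are nonnegative and nonincreasing in $S$, so the product is also nonincreasing and supermodular. Subtracting from one and truncating gives a reward.

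Part (i) follows from $1-u(x)\ge x-\eta$.

For (ii), fix $S$ and put $\sigma=\frac1r\sum_iz(S_i)$. If $\sigma\ge1+\ln(1/\eta)$, the copies outside $K$ contribute at least $\ln(1/\eta)$ to $\sigma$. Both functions then equal $1-\eta$.

Otherwise, $x=\frac1r\sum_{i\in K}z(S_i)$ has mean $r\sigma/T\le\eta/2$. Hoeffding's (1963) inequality states that an average of $r$ samples, drawn without replacement from numbers in $[0,1]$, exceeds its mean by $\tau$ with probability at most $e^{-2r\tau^2}$. Hence $\Pr[x>\eta]\le e^{-r\eta^2/2}$. Also, except with probability at most $r\pi$, we have $y_i(S_i)=z(S_i)$ for all $i\in K$. When neither exception occurs, $u(x)=e^{-x}$ and the two functions agree. ∎

*Construction for (a).* We first allow positive real lengths. The *weight* of an edge is twice its length, and $c_h(S)$ is the cost of the cheapest tour through $S$. We construct trees $H_h\in\mathcal S_h$, with a fixed reward $z_h$ and a random reward $y_h$ on their leaves, such that:

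- $z_h(S)\le\beta_hc_h(S)$ for all $S$.
- For every outcome of $y_h$, some $S$ has $c_h(S)\le1$ and $y_h(S)\ge1-h\eta$.
- For every fixed $S$, $\Pr[y_h(S)\ne z_h(S)]\le\pi_h$, where $\pi_0=0$ and $\pi_{h+1}=r\pi_h+e^{-r\eta^2/2}$.

The parameters $\eta$, $r$ and $T$ stay fixed throughout this induction. The tree $H_0$ is one edge of weight one, and $y_0=z_0$ is the indicator of visiting its leaf.

Given $H_h$, form a $T$-step instance from $T$ copies of it, with all weights divided by $r$. The cheapest plan visiting $S$ costs $x(S)=\frac1r\sum_ic_h(S_i)$. The first property gives
$$z_h^+(S)\le1-e^{-\beta_hx(S)}. \tag{7}$$
By Lemma 3(i), some $S$ has $x(S)\le1$ and $y_h^+(S)\ge1-(h+1)\eta$.

To obtain $H_{h+1}$, merge the base stations of this instance and multiply all weights by
$$\omega=\beta_he^{-\beta_h}/\beta_{h+1}\in(0,1).$$
Attach the merged node to a new base station by an edge of weight $1-\omega$. Set $z_{h+1}=z_h^+$ and $y_{h+1}=y_h^+$.

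For nonempty $S$, we have $c_{h+1}(S)=1-\omega+\omega x(S)$. Bounding the concave function in (7) by its tangent at $x=1$ gives
$$z_{h+1}(S)\le\beta_{h+1}+\beta_he^{-\beta_h}(x(S)-1)=\beta_{h+1}c_{h+1}(S).$$
This is the first property. The second holds because $x(S)\le1$ implies $c_{h+1}(S)\le1$. The third is Lemma 3(ii).

The hard instance is the $T$-step instance built from $H_h$, with $f=y_h^+$. Its comparison function is $f^0=z_h^+$. To make the lengths integers, multiply them by a large integer $B$ and round down. Choose $B$ so that rounding shrinks no length by more than a factor $1+\delta$. Then $OPT\ge1-\delta$ with budget $B$, and (7) shows that every plan satisfies
$$f^0(P)\le1-\exp\big(-(1+\delta)\beta\,C(P)/B\big). \tag{8}$$

*Construction for (b).* Choose integers $1\le a\le d$ with $\beta\le a/d\le(1+\delta)\beta$. Each $G_t$ has an edge of length one from the base station to a hub, and $d$ leaves at distance zero from the hub. Put $y(S)=z(S)=|S|/d$ on the leaves. Take $f=y^+$, $f^0=z^+$ and $B=2r$. Visiting all leaves of the copies in $K$ shows that $OPT\ge1-\eta$.

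Given a budget of at least two, the black box returns the best tour of cost two through exactly $a$ leaves. Given a smaller budget, it returns the trivial tour. For any reward, the expected marginal gains of the leaves in a random order are nonincreasing. So the hub and $a$ random leaves earn in expectation at least $a/d$ of the full reward. The black box is therefore $\alpha$-approximate.

A plan $P$ made from its tours visits at most $aC(P)/2$ leaves. Hence (8) holds for every such plan.

*Indistinguishability.* In both settings, $f$ and $f^0$ differ on any fixed set with probability at most
$$\pi_{h+1}\le(h+1)r^he^{-r\eta^2/2}=2^{-\Omega(T)}.$$
Fix the algorithm's random choices and run it on $f^0$. This determines $2^{o(T)}$ queried sets and one output plan, all independent of $f$. By a union bound, $f$ agrees with $f^0$ on all of them with probability $1-o(1)$. In that event, the run on $f$ returns the same plan $P$, and $f(P)=f^0(P)$. Inequality (8) and averaging over the random choices complete the proof. ∎
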